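# Forecasting with Shifting Experts under Arbitrary Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the worst case regret against the best sequence of $N$ experts with $K$ shifts in $T$ periods, for general convex losses. Let $V_n(\ell)$ be the minimax regret against the best of $n$ experts over $\ell$ periods, and let $L$ be $T/K$ rounded down to a power of two. The minimax regret with shifts is $K\{V_N(L)+V_2(2)+V_2(4)+\dots+V_2(L)\}$, up to constants that do not depend on the loss. When the sum of the $V_2$ terms dominates, its constant is exactly one. The upper bound requires neither mixability nor convexity, and the algorithm does not need to know $K$. An illustration with forecasts of the mean gives rates below the available bounds.

**Keywords:** Expert, Forecast Combination, Minimax Regret, Mixability, On-line Learning, Shifting.

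**JEL:** C53, C14.

## 1 Introduction

This paper asks how much a forecaster must lose when the best expert changes at unknown dates, and how the answer depends on the loss function.

Our starting point is Sancetta (2005, Theorems 12 and 16), which extends the bounds of Herbster and Warmuth (1998) to general share updates and learns the update from the data. These theorems bound the regret when the loss is mixable at some rate $\eta$. With the Fixed Share update, the bound is about $(K/\eta)\ln(NT/K)$. Other bounded convex losses incur a further term proportional to $\eta T$ (ibid., Lemma 34 and Remark 35), which leads to the order $\{KT\ln(NT/K)\}^{1/2}$.

The literature has refined these two cases separately. For the logarithmic loss, the price $\ln(T/K)$ of a date is necessary and can be attained without knowing $K$ (e.g. Merhav, 1993, Willems, 1996, Koolen and de Rooij, 2013). The upper bounds carry over to mixable losses (Vovk, 1999, Adamskiy et al., 2016). For bounded convex losses the same logarithm can be removed: the method of Pasteris et al. (2024) pays order $(\ell\ln N)^{1/2}$ for each segment of length $\ell$. General reductions, including recent ones, also work with a few curvature classes (György et al., 2012, Wang et al., 2026). These classes do not describe all losses, even without shifts (e.g. Haussler et al., 1998).

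We remove the mixability condition and obtain a bound that is optimal for each loss individually. With $V_n$ and $L$ as in the abstract, the regret of our algorithm is at most

$$K\sum_{j=1}^{\log_2L}V_2(2^j)+38K\,V_N(L), \tag{1}$$

up to an arbitrarily small error. The second term pays for choosing the experts. The first pays for the dates: the $j$th binary digit of a date matters for $2^j$ periods only, and it costs one game with two experts of that length.

Under a convexity condition, we show that no forecaster can improve (1) by more than a universal factor. When the first term dominates, its leading constant cannot be improved either. To our knowledge, neither statement was available for general losses. One consequence is that the leading constant of Fixed Share, at the best learning rate, is optimal for every mixable loss satisfying this condition. In other cases the known bounds are not of the right order. Section 4 gives a square loss problem where both bounds above are of order $K\ln L$, while the minimax regret is of order $K\ln\ln L$.

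Several tools are borrowed. Combining forecasts along a tree of refinements is a form of chaining (Cesa-Bianchi and Lugosi, 1999, Cesa-Bianchi et al., 2017). The recursive choice between continuing and restarting on dyadic intervals is used by Pasteris et al. (2024), whose algorithm is the closest to ours. The passage to random data is the duality of Abernethy et al. (2009). The new steps are a construction that pays for the $N$ experts once per shift rather than at every scale, and a renewal argument showing that the costs of the scales add up.

The paper proceeds as follows. Section 2 gives the framework and conditions. Section 3 states the algorithms and their properties. Section 4 evaluates the bounds for forecasts of the mean, and Section 5 concludes. Proofs are in the Appendix.

### 1.1 Notation

The cardinality of $A$ is $\#A$. Powers of two include $1$, and $\bar\ell$ is the least power of two not smaller than $\ell$. A dyadic interval is a set $\{i2^j+1,\dots,(i+1)2^j\}$ with integers $i,j\ge0$. The left and right halves of a dyadic interval $I$ are $I'$ and $I''$. A prefix of an interval is an initial part of it, possibly empty. We write $a\asymp b$ if $a/b$ lies between two positive universal constants.

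## 2 Background

Let $\mathcal D$ be a set of decisions, $\mathcal X$ a set of outcomes, and $\mathcal R:\mathcal D\times\mathcal X\to\mathbb R$ a known loss function. For example, $\mathcal D$ may consist of positive densities, with $\mathcal R(d,x)=-\ln d(x)$. The set of experts is $\mathcal E$, with $N=\#\mathcal E\ge2$.

At date $t$, each expert issues $\theta_{e,t}\in\mathcal D$. The forecaster sees these and issues $d_t\in\mathcal D$. Then $x_t\in\mathcal X$ is revealed. The outcomes and the experts' forecasts are arbitrary. The regret against a sequence of experts $e_1,\dots,e_T$ is

$$\sum_{t=1}^T\{\mathcal R(d_t,x_t)-\mathcal R(\theta_{e_t,t},x_t)\}.$$

A shift is a date with $e_t\ne e_{t-1}$, and the shifts divide the sample into segments. Let $\mathcal M(N,K,T)$ be the infimum over forecasters of the worst case regret against sequences with at most $K$ shifts. Throughout, $1\le K\le T$, and $L$ is the largest power of two not exceeding $T/K$.

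A *rule* for $n$ inputs and horizon $\ell$ is a forecaster for the problem with $n$ experts. It has *guarantee* $g$ if its regret against each single input is at most $g$ on every prefix of $\{1,\dots,\ell\}$, for all data. Let $V_n(\ell)$ be the infimum of such guarantees. It is nondecreasing in $n$ and $\ell$. By restarting a rule, and by arranging rules for two inputs in a binary tree,

$$V_n(k\ell)\le kV_n(\ell),\qquad V_n(\ell)\le\lceil\log_2n\rceil V_2(\ell). \tag{2}$$

To exclude degenerate problems, suppose $0<V_2(1)<\infty$. The algorithm is built from rules of the user's choice.

**Condition 1** *For each power of two $\ell$, we have rules with horizon $\ell$ for $2$ and for $N$ inputs, with guarantees $u(\ell)$ and $v(\ell)$ respectively. Here $0<u\le v$, both functions are nondecreasing, $u(2\ell)\le2u(\ell)$ and $v(2\ell)\le2v(\ell)$.*

For a power of two $\ell$, define

$$\sigma(\ell):=\sum_{j=1}^{\log_2\ell}u(2^j),\qquad S(\ell):=\sum_{j=1}^{\log_2\ell}V_2(2^j).$$

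**Remark 2** *Condition 1 does not restrict the loss. By (2), it holds with $u=(1+\epsilon)V_2$ and $v=(1+\epsilon)V_N$ for any $\epsilon>0$.*

**Example 3** *Call $\delta\ge0$ a defect at rate $\eta>0$ if, for any finitely many decisions $\theta_e$ and probability weights $w_e$, some $d\in\mathcal D$ satisfies*

$$\mathcal R(d,x)\le-\eta^{-1}\ln\sum_ew_e\exp\{-\eta\mathcal R(\theta_e,x)\}+\delta\qquad\text{for all }x. \tag{3}$$

*Mixability is the case $\delta=0$. Take weights proportional to $\exp\{-\eta\sum_{s<t}\mathcal R(\theta_{e,s},x_s)\}$. Then (3) telescopes, and this multiplicative rule has guarantee $\eta^{-1}\ln n+\ell\delta$.*

The next condition is used for the lower bounds.

**Condition 4** *$\mathcal D$ is convex, and $\mathcal R(\cdot,x)$ is convex and bounded below for each $x$. Moreover, either $\mathcal X$ is finite, or $\mathcal D$ is compact Hausdorff and each $\mathcal R(\cdot,x)$ is lower semicontinuous.*

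**Remark 5** *The condition only needs to hold in some parametrisation of the decisions. For finite $\mathcal X$, every loss that is bounded below satisfies it once randomised decisions are allowed and evaluated by their expected loss.*

## 3 The Algorithm

A *stream* is a sequence of decisions, each computed before the corresponding outcome is revealed. Expert $e$ provides the stream $\theta_e$. Since guarantees hold for arbitrary inputs, the output of one rule can be an input of another.

For a dyadic interval $I$, let $C_I(f,g)$ and $C_I(f_e:e\in\mathcal E)$ be the streams produced by the rules of Condition 1, started at the beginning of $I$ with horizon $\#I$. Let $f\oplus g$ follow $f$ on $I'$ and $g$ on $I''$. The algorithm, say $WD$, is the following.

Set

$$Q_I(f_0):=f_0,\qquad Q_I(f_0,\dots,f_n):=C_I\big(f_0,Q_I(f_1,\dots,f_n)\big),$$

$$D_I(f,g):=\begin{cases}g&\text{if }\#I=1,\\ C_I\big(D_{I'}(f,g)\oplus g,\ f\oplus D_{I''}(f,g)\big)&\text{otherwise.}\end{cases}$$

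For each block length $\ell=2^J$, and each dyadic $I$ with $\#I\le\ell$, set

$$\begin{aligned}
F_{I,0}&:=C_I(\theta_e:e\in\mathcal E),\\
F_{I,k}&:=C_I\big(D_I(F_{I,k-1},\theta_e):e\in\mathcal E\big),\qquad k=1,\dots,J,\\
H_I&:=Q_I(F_{I,0},\dots,F_{I,J}),\\
G_I&:=\begin{cases}H_I&\text{if }\#I=1,\\ C_I(H_I,G_{I'}\oplus G_{I''})&\text{otherwise.}\end{cases}
\end{aligned}$$

Let $B_\ell$ follow $G_I$ on each dyadic interval $I$ of length $\ell$.

For $r=0,\dots,\log_2\bar T$, let $\ell(r)$ be the least power of two $\ell\le\bar T$ such that

$$(\bar T/\ell)\,v(\ell)\le2^rv(\bar T).$$

Issue the forecasts $Q_{\{1,\dots,\bar T\}}\big(B_{\ell(0)},\dots,B_{\ell(\log_2\bar T)}\big)$.

In words, $D_I$ learns the date of one shift from $f$ to $g$, and $F_{I,k}$ handles $k$ shifts. The stream $H_I$ learns $k$, and $G_I$ subdivides intervals with many shifts. The last step learns the block length.

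### 3.1 Properties of the Algorithm

**Theorem 6** *Under Condition 1, for all $K$ simultaneously, the regret of $WD$ against any sequence with at most $K$ shifts is at most*

$$K\sigma(L)+38Kv(L).$$

*At each date, $WD$ runs $O(N\ln^4(2T))$ rules for two inputs and $O(\ln^3(2T))$ rules for $N$ inputs.*

**Remark 7** *For a mixable loss, $u=\eta^{-1}\ln2$ gives $\sigma(L)=\eta^{-1}\ln L$, as for Fixed Share. One further rule can combine $WD$ with any other algorithm at the cost $u(\bar T)$. Hence the bounds of Sancetta (2005) for specific share updates can be retained at that cost.*

**Theorem 8** *Under Condition 4, $\mathcal M(N,K,T)\ge KV_N(L)$. Moreover, for any positive integers $\ell_1,\dots,\ell_n$,*

$$\mathcal M(N,K,T)\ge K\,\frac{\sum_{j=1}^nV_2(\ell_j)}{1+L^{-1}\sum_{j=1}^n2^j\ell_j}. \tag{4}$$

*In particular, for every integer $s\ge0$,*

$$\mathcal M(N,K,T)\ge K\{(1-2^{-s})S(L)-(2s+4)V_2(L)\}. \tag{5}$$

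The two theorems together give the minimax regret.

**Corollary 9** *Under Condition 4, for all $N$, $K$ and $T$,*

$$\tfrac1{15}K\{S(L)+V_N(L)\}\le\mathcal M(N,K,T)\le K\{S(L)+38V_N(L)\}.$$

*Along any sequence of such problems with $S(L)/V_N(L)\to\infty$,*

$$\mathcal M(N,K,T)=(1+o(1))\,KS(L).$$

Let $\eta^*$ be the supremum of the rates at which every $\delta>0$ is a defect, with $\eta^*=0$ if there is no such rate.

**Corollary 10** *Suppose Condition 4 holds, the loss and $N$ are fixed, and $T/K\to\infty$. Then*

$$\frac{\mathcal M(N,K,T)}{K\ln(T/K)}\to\frac1{\eta^*}\in(0,\infty].$$

**Remark 11** *A forecaster who is told the dates has minimax regret of order $KV_N(L)$. The upper bound follows from (2), and the first bound of Theorem 8 is proved with known dates. Hence not knowing the dates multiplies the regret by a factor of order $1+S(L)/V_N(L)$. This factor is bounded when $V_2$ grows like a positive power. It never exceeds $1+\log_2L$, and mixable losses attain this order for fixed $N$.*

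### 3.2 Algorithm for Unequal Segments and Unknown Horizon

At the price of a larger constant, each segment can be charged according to its own length. For $\ell\ge1$, define

$$\psi(\ell):=v(\bar\ell)+\sigma(\bar\ell)+2u(1).$$

The algorithm $WS$ is the following.

Set $L_0:=1$ and write $\psi_i:=\psi(L_i)$. Let $L_{i+1}$ be the least power of two $\ell$ such that

$$\psi(\ell)\ge2\psi_i\qquad\text{and}\qquad\psi(\ell)/\ell\le\psi_i/(2L_i). \tag{6}$$

The sequence stops if there is no such $\ell$. Let $i(\ell)$ be the least $i$ with $\psi(\bar\ell)/\bar\ell>\psi_i/(2L_i)$.

Set $A_0:=B_1$. For $i\ge1$, let $A_i$ be $B_{L_i}$ applied to the $N$ experts and the additional input $A_{i-1}$. The required rule for $N+1$ inputs is the composition of the two rules of Condition 1, with guarantee $2v$.

For $n=0,1,\dots$, follow a fresh copy of $A_n$ during the epoch $\{t:i(t)=n\}$.

**Theorem 12** *Under Condition 1, for every $T$ and every sequence of experts with segment lengths $\ell_0,\dots,\ell_k$, the regret of $WS$ is at most $C\sum_{j=0}^k\psi(\ell_j)$, where $C$ is a universal constant.*

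**Remark 13** *Under Condition 4, this price is optimal at every length. With $u=2V_2$ and $v=2V_N$, we have $\psi\le6(S+V_N)$ on powers of two. Conversely, suppose a forecaster always has regret at most $\sum_j\chi(\ell_j)$, with $\chi\ge0$ nondecreasing. Corollary 9 with $K=1$ gives $\chi\ge(S+V_N)/30$ on powers of two.*

## 4 Illustration: Forecasting the Mean

Forecasts of a mean are evaluated with Bregman losses (e.g. Gneiting, 2011). Let $\mathcal D=\mathcal X=[-1,1]$ and

$$\mathcal R(d,x)=\varphi(x)-\varphi(d)-\omega(d)(x-d),\qquad\omega=\varphi'.$$

Suppose $\omega$ is odd, continuous and nondecreasing, and that it is concave on $[0,1]$ with $\omega(1)>0$. In terms of $y=\omega(d)$, the loss is $\varphi(x)+\varphi^*(y)-xy$, where $\varphi^*$ is the convex conjugate. Hence Condition 4 holds.

**Lemma 14** *For $0<h\le1$, $2h\omega(h)$ is a defect at rate $h/(4\omega(h))$. For $n\ge2$ and $h=\min\{1,(\ell^{-1}\ln n)^{1/2}\}$,*

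$$\tfrac1{52}\,\ell h\omega(h)\le V_n(\ell)\le6\,\ell h\omega(h).$$

The upper bound satisfies Condition 1. It is attained by Example 3, or by any forecast when $\ell<\ln n$. Thus $WD$ can be run with multiplicative updates only.

There are two benchmarks. The Fixed Share bound with a defect contains the terms $(K/\eta)\ln(NL)+T\delta$. By Example 3, their sum is at least $KV_{NL}(L)$ for any choice of rate and defect. The bound for bounded convex losses has order $K\omega(1)(L\ln N)^{1/2}$. The rates below follow from Corollary 9 and Lemma 14, for $L\ge\max\{2,\ln N\}$.

**Example 15** *Let $\omega(y)=\min\{y,\beta\}$ on $[0,1]$, with $0<\beta\le1$. Up to a term depending only on $x$, this is half the square loss with forecasts confined to $[-\beta,\beta]$. It describes data with a small predictable part, such as asset returns. Then*

$$\mathcal M(N,K,T)\asymp K\Big[\min\{\ln N,\ \beta(L\ln N)^{1/2}\}+\ln(1+\beta L^{1/2})\Big].$$

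*For $N=2$, $\beta=L^{-1/2}\ln L$ and large $L$, this has order $K\ln\ln L$. Both benchmarks have order $K\ln L$.*

**Example 16** *Let $\varphi(x)=|x|^q/q$ with $1<q\le2$. Uniformly in $q$,*

$$\mathcal M(N,K,T)\asymp KL^{1-q/2}\Big[(\ln N)^{q/2}+\min\{\ln L,\ (2-q)^{-1}\}\Big].$$

*For fixed $N$ and $q<2$, the first benchmark is too large by the factor $(\ln L)^{q/2}$, and the second by a power of $L$. The formula also shows how the logarithm appears as the loss approaches the square loss.*

**Example 17** *Let $\omega(y)=y(1-\ln y)$ on $(0,1]$, and fix $N$. Then $V_2(\ell)\asymp1+\ln\ell$, so the loss is not mixable. The minimax regret is $(1+o(1))KS(L)$ as $L\to\infty$, and $S(L)\asymp(\ln L)^2$.*

## 5 Final Remarks

The results reduce the problem with shifts to the problem without shifts. They do not evaluate $V_n$ for every loss, and the computing time depends on the rules supplied. Any improvement in these rules passes directly to Theorems 6 and 12.

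The constant multiplying $V_N(L)$ is not sharp. For the unrestricted logarithmic loss and the absolute loss we recover known orders, and specialised algorithms have better constants. We also do not know whether Theorem 12 holds with constant $1+o(1)$ on the term $\sigma$.

## A Proofs

### A.1 Theorem 6

We use three Lemmata. All their bounds hold on every prefix of the interval concerned. By induction on $k$,

$$\text{the regret of }Q_I(f_0,\dots,f_n)\text{ against }f_k\text{ is at most }(k+1)u(\#I). \tag{7}$$

**Lemma 18** *For $s\in I$, the regret of $D_I(f,g)$ against the stream that follows $f$ before $s$ and $g$ from $s$ on is at most $\sigma(\#I)$.*

**Proof.** If $\#I=1$, the two streams coincide. Otherwise, suppose $s\in I'$. The first input of $C_I$ agrees with the target on $I''$, and by induction its regret on prefixes of $I'$ is at most $\sigma(\#I/2)$. If $s\in I''$, the same holds for the second input with the halves exchanged. The rule $C_I$ adds at most $u(\#I)$. ■

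**Lemma 19** *Against a sequence with at most $k\le J$ shifts, the regret of $H_I$ is at most $k\sigma(\#I)+2(k+1)v(\#I)$.*

**Proof.** Omit the argument $\#I$. We show that $F_{I,k}$ has regret at most $k\sigma+(k+1)v$. For $k=0$ this is Condition 1.

For $k\ge1$, fix a nonempty prefix. Let $s$ be the first date of its last segment, and $e$ the expert used there. The regret of $F_{I,k}$ against $D_I(F_{I,k-1},\theta_e)$ is at most $v$. By Lemma 18, the latter stream has regret at most $\sigma$ against following $F_{I,k-1}$ before $s$ and $\theta_e$ from $s$ on. The prefix before $s$ has at most $k-1$ shifts, so the induction hypothesis applies to it.

The Lemma now follows from (7) and $u\le v$. ■

**Lemma 20** *On a dyadic interval of length $\ell$, the regret of $B_\ell$ against a sequence with $k$ shifts is at most $k\sigma(\ell)+(6k+3)v(\ell)$.*

**Proof.** Starting from the whole interval, halve every interval within which the sequence shifts more than $J$ times. For each of the $J$ lengths $\ell,\ell/2,\dots,2$, at most $k/(J+1)$ intervals are halved. The resulting tree therefore has at most $k$ internal nodes and $k+1$ leaves.

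Compare $G_I$ with $G_{I'}\oplus G_{I''}$ at internal nodes, and with $H_I$ at leaves. These comparisons cost at most $(2k+1)u(\ell)$. The leaves contain at most $k$ shifts in total, so by Lemma 19 they contribute at most $k\sigma(\ell)+2(2k+1)v(\ell)$. ■

**Proof of Theorem 6.** Write $c(\ell)=(\bar T/\ell)v(\ell)$. By Condition 1,

$$v(\bar T)\le c(L)\le\bar Tv(\bar T).$$

Let $r\ge0$ be the least integer with $c(L)\le2^rv(\bar T)$. Then $r\le\log_2\bar T$ and $\ell(r)\le L$. Since $\bar T/L\le4K$,

$$c(\ell(r))\le2^rv(\bar T)\le2c(L)\le8Kv(L).$$

Summing Lemma 20 over the blocks, $B_{\ell(r)}$ has regret at most

$$K\sigma(L)+6Kv(L)+3c(\ell(r))\le K\sigma(L)+30Kv(L).$$

By (7), the last step of $WD$ adds at most $(r+1)u(\bar T)\le2^rv(\bar T)\le8Kv(L)$.

For the count, each date lies in $J+1$ of the intervals used by $B_\ell$. Each of them runs $J+1$ rules for $N$ inputs and at most $NJ^2+J+1$ rules for two inputs. There are at most $1+\log_2\bar T$ block lengths. ■

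### A.2 Theorem 8

We use Theorem 2 of Fan (1953). It states that $\inf_a\sup_bf=\sup_b\inf_af$ for a real function $f(a,b)$ that is convex in $a$ and concave in $b$, provided $a$ ranges over a compact Hausdorff space on which each $f(\cdot,b)$ is lower semicontinuous.

Let $P$ range over finitely supported distributions on $\mathcal X$, and put $\rho(P):=\inf_d\mathbb E_P\mathcal R(d,x)$. Under Condition 4, for any $g:\mathcal X\to\mathbb R$,

$$\inf_d\sup_x\{\mathcal R(d,x)+g(x)\}=\sup_P\{\rho(P)+\mathbb E_Pg(x)\}. \tag{8}$$

Here the compact space is $\mathcal D$ or, after changing signs, the simplex on the finite set $\mathcal X$.

A *scenario* generates data at random without reference to the forecaster. At each date it chooses the experts' forecasts and a distribution $P_t$, given its own past, and then draws $x_t$ from $P_t$. All its random choices have finite support. The conditional expected loss of any forecaster at date $t$ is at least $\rho(P_t)$.

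The first Lemma is the duality of Abernethy et al. (2009) in our setting.

**Lemma 21** *For $\epsilon>0$, there is a scenario with $n$ experts and length $\ell$ such that*

$$\mathbb E\Big[\sum_{t=1}^\ell\rho(P_t)-\min_e\sum_{t=1}^\ell\mathcal R(\theta_{e,t},x_t)\Big]\ge V_n(\ell)-\epsilon.$$

**Proof.** For $z\in\mathbb R^n$, define $W_0(z):=-\min_ez_e$ and

$$W_{j+1}(z):=\sup_{\theta\in\mathcal D^n}\inf_d\sup_x\Big\{\mathcal R(d,x)+W_j\big(z+(\mathcal R(\theta_e,x))_e\big)\Big\}.$$

By induction, $W_0\le W_j\le W_0+jV_n(1)$. For the lower bound, fix an outcome and let all experts nearly minimise the loss at it. For the upper bound, use a rule with horizon one. In particular, $W_j$ is finite.

Let $z_t$ be the vector of the experts' cumulative losses. A forecaster who nearly attains each infimum keeps the sum of his cumulative loss and $W_{\ell-t}(z_t)$ below $W_\ell(0)$, up to an arbitrarily small error. Since $W_{\ell-t}\ge W_0$, this bounds his regret on every prefix. Hence $V_n(\ell)\le W_\ell(0)$.

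By (8), the recursion is also a supremum over $(\theta,P)$ of $\rho(P)+\mathbb E_PW_j$. Choose $(\theta,P)$ within $\epsilon/\ell$ of this supremum at each date, and take expectations. ■

Fix $\epsilon>0$. A *contest* is a scenario with two experts, an incumbent $b_t$ and a challenger $c_t$, such that

$$\mathbb E_{P_t}\mathcal R(b_t,x)\le\rho(P_t)+\epsilon$$

at every date. Put $Y_t:=\mathcal R(b_t,x_t)-\mathcal R(c_t,x_t)$ and

$$\Gamma_\epsilon:=\sup\ \mathbb E\max_{0\le s\le L}\sum_{s<t\le L}Y_t,$$

where the supremum is over contests.

An *episode* is a contest run until a stopping time $\tau$, together with a random index $s\le\tau$ that is known at time $\tau$. Its gain is $Z:=\sum_{s<t\le\tau}Y_t$. In the episodes below, $Y_t$ is uniformly bounded and $\mathbb E\tau<\infty$, so $Z$ is integrable.

**Lemma 22** *From an episode $(\tau,Z)$ and an integer $\ell\ge1$, one can construct an episode $(\tau',Z')$ with*

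$$\mathbb E\tau'\le2(\mathbb E\tau+\ell),\qquad\mathbb EZ'\ge\mathbb EZ+V_2(\ell)-\epsilon.$$

**Proof.** Take the scenario of Lemma 21 with two experts, and choose an incumbent $b_t$ for each of its finitely many histories. Define

$$U_i:=\sum_{t=1}^\ell\{\mathcal R(b_t,x_t)-\mathcal R(\theta_{i,t},x_t)\},\qquad i=1,2.$$

Since $\mathbb E_{P_t}\mathcal R(b_t,x)\ge\rho(P_t)$, we have $\mathbb E\max(U_1,U_2)\ge V_2(\ell)-\epsilon$. Let $\Omega_1=\{U_1\ge U_2\}$, let $\Omega_2$ be its complement, and put $p_i=\Pr(\Omega_i)$.

The new episode first draws $i$ with probability $p_i$. It then repeats independent rounds. A round consists of a copy of the old episode followed by an independent copy of the above scenario, with expert $i$ as challenger. The episode stops after the first round whose second part falls in $\Omega_i$.

Given $i$, the number of rounds has mean $1/p_i$ and is independent of the copies of the old episode. Hence, by the cancellation familiar from Kac (1947),

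$$\mathbb E\tau'=\sum_{i:p_i>0}p_i\,\frac{\mathbb E\tau+\ell}{p_i}\le2(\mathbb E\tau+\ell).$$

Count the gain from the index $s$ of the last copy of the old episode to the end. That copy has the original distribution, because stopping depends only on the second parts of the rounds. Therefore

$$\mathbb EZ'=\mathbb EZ+\sum_{i:p_i>0}p_i\,\mathbb E(U_i\mid\Omega_i)=\mathbb EZ+\mathbb E\max(U_1,U_2).\qquad■$$

**Lemma 23** *Every such episode satisfies $\mathbb EZ\le\Gamma_\epsilon(1+\mathbb E\tau/L)$.*

**Proof.** Continue the contest after $\tau$ with $c_t=b_t$, so that $Y_t=0$. For $k\ge0$, let $M_k$ be the largest sum of the $Y_t$ over a final part, possibly empty, of the block $\{kL+1,\dots,(k+1)L\}$.

The set $\{t>s\}$ meets each block in a final part, so $Z\le\sum_kM_k$. If $\tau\le kL$, then $M_k=0$. Given the history up to $kL$, the next $L$ dates form a contest. Hence $\mathbb EM_k\le\Gamma_\epsilon\Pr(\tau>kL)$. Finally,

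$$\sum_{k\ge0}\Pr(\tau>kL)=\mathbb E\lceil\tau/L\rceil\le1+\mathbb E\tau/L.\qquad■$$

**Proof of Theorem 8.** We use $K$ blocks of length $L$. On the remaining $T-KL$ dates, fix the outcome and let all experts nearly minimise the loss at it. These dates reduce the regret by an arbitrarily small amount.

For the first claim, run independent copies of Lemma 21 with $N$ experts on the blocks. The sequence that follows the best expert of each block has at most $K-1$ shifts. The expected regret against it is at least $K(V_N(L)-\epsilon)$.

For (4), run independent copies of a contest on the blocks, using experts 1 and 2. Any other experts copy expert 1. The comparison sequence starts with expert 1. In each block, the expert that it currently follows plays the incumbent, and the other plays the challenger. The sequence moves to the challenger after the index $s$ that maximises $\sum_{s<t\le L}Y_t$, and does not move if $s=L$.

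This uses at most $K$ shifts, and the roles in each block depend only on earlier blocks. At each date, the forecaster's expected loss is at least the incumbent's minus $\epsilon$. Hence

$$\mathcal M(N,K,T)\ge K(\Gamma_\epsilon-\epsilon L).$$

Start from the empty episode and apply Lemma 22 with $\ell_n,\ell_{n-1},\dots,\ell_1$, in this order. The result satisfies

$$\mathbb E\tau\le\sum_j2^j\ell_j,\qquad\mathbb EZ\ge\sum_jV_2(\ell_j)-n\epsilon.$$

Lemma 23 and $\epsilon\to0$ give (4).

For (5), put $a_i=V_2(2^{-i}L)$ for $0\le i<\log_2L$. These numbers are nonincreasing and sum to $S(L)$. Let $m=2^{s+1}$ and $r=2s+3$. Discard the indices $0,\dots,r$ and the indices $r+qm$ with $q\ge1$. Each $a_{r+qm}$ is at most the average of the $m$ terms ending with it. The sum $X$ of the remaining terms therefore satisfies

$$S(L)\ge X\ge S(L)-(2s+4)V_2(L)-S(L)/m.$$

A remaining index $i$ between $r+qm$ and $r+(q+1)m$ has rank $j=i-r-q$ among the remaining indices. Set $\ell_j=2^{-i}L$. Then

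$$L^{-1}\sum_j2^j\ell_j\le m\sum_{q\ge0}2^{-r-q}=1/m.$$

By (4), $\mathcal M(N,K,T)/K\ge X/(1+1/m)\ge X-S(L)/m$. If no index remains, this holds because $X=0$. Since $2/m=2^{-s}$, (5) follows. ■

### A.3 Corollaries 9 and 10

**Proof of Corollary 9.** The upper bound follows from Theorem 6 and Remark 2. Write $\mu=\mathcal M(N,K,T)/K$. Theorem 8 gives $V_2(L)\le V_N(L)\le\mu$. With $s=1$, it also gives $S(L)\le2\mu+12V_2(L)\le14\mu$. This proves the lower bound. For the last claim, divide (5) and the upper bound by $KS(L)$, pass to the limit, and then let $s\to\infty$. ■

The next Lemma is essentially due to Vovk (1998). We include a proof under our conditions.

**Lemma 24** *Under Condition 4, $V_2(\ell)$ increases to $(\ln2)/\eta^*$.*

**Proof.** Example 3 gives $V_2(\ell)\le(\ln2)/\eta^*$. In particular, $\eta^*<\infty$.

Let $\eta>\eta^*$. By (8), there are decisions $\theta_i$, positive weights $w_i$ and a distribution $P$ such that

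$$\gamma:=\rho(P)+\eta^{-1}\mathbb E_P\ln\sum_iw_i\exp\{-\eta\mathcal R(\theta_i,x)\}>0.$$

Draw $x$ from $P$, and then $i$ from $\pi(i|x)\propto w_i\exp\{-\eta\mathcal R(\theta_i,x)\}$. Put

$$\kappa=\mathbb E\ln\{\pi(i|x)/w_i\}\ge0,\qquad\lambda=\mathbb E\mathcal R(\theta_i,x).$$

Then $\rho(P)-\lambda=\gamma+\kappa/\eta$.

Let $x_1,\dots,x_\ell$ be independent with distribution $P$. Call $(i_1,\dots,i_\ell)$ good if

$$\sum_t\mathcal R(\theta_{i_t},x_t)\le\ell(\lambda+\gamma/4),\qquad\sum_t\ln\frac{\pi(i_t|x_t)}{w_{i_t}}\le\ell(\kappa+\eta\gamma/4).$$

By the law of large numbers and Markov's inequality, with probability tending to one the good set has mass at least $1/2$ under $\prod_t\pi(\cdot|x_t)$. Its mass under independent draws from $w$ is then at least $\frac12\exp\{-\ell(\kappa+\eta\gamma/4)\}$.

Take $2^k$ experts who draw their decisions independently from $w$, with $k=\lceil\ell(\kappa+\eta\gamma/2)/\ln2\rceil$. With probability tending to one, some expert is good. The experts' losses take finitely many values, so by (2),

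$$kV_2(\ell)\ge V_{2^k}(\ell)\ge\ell(\kappa/\eta+3\gamma/4)-o(\ell).$$

For large $\ell$, the right side exceeds $k(\ln2)/\eta$. Let $\eta\downarrow\eta^*$. ■

**Proof of Corollary 10.** By Lemma 24, $S(L)/\ln L\to1/\eta^*$. If $\eta^*>0$, then $V_N$ is bounded by (2), and the second part of Corollary 9 applies. If $\eta^*=0$, use its first part. ■

### A.4 Theorem 12

By Condition 1, $\sigma(2\ell)\le2u(1)+2\sigma(\ell)$. Hence, on powers of two, $\psi$ is nondecreasing and unbounded, and $\psi(2\ell)\le2\psi(\ell)$. In particular, $\psi(\ell)\ge\ell\psi(T)/(2T)$ for all $\ell\le T$. For any segmentation of $\{1,\dots,T\}$, this gives

$$\psi(T)\le2\sum_j\psi(\ell_j). \tag{9}$$

**Lemma 25** *The function $i(\ell)$ is well defined and nondecreasing, and $i(L_n)=n$. For $i=i(\ell)$,*

$$\psi_i\max\{1,\ell/L_i\}\le4\psi(\ell).$$

**Proof.** If $\psi(\bar\ell)/\bar\ell\le\psi_i/(2L_i)$, both parts of (6) hold at all large powers of two, so $L_{i+1}$ exists. Since $\psi_i/L_i$ at least halves at each step, $i(\ell)$ exists. Monotonicity and $i(L_n)=n$ follow from the definition and (6).

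Let $i=i(\ell)$. By definition, $\psi_i\ell/L_i<2\psi(\ell)$. If $L_i\le\bar\ell$, then also $\psi_i\le\psi(\ell)$.

Otherwise $i\ge1$, and the second part of (6), with index $i-1$, holds at $\bar\ell$. Hence $\bar\ell>L_{i-1}$, and that part also holds at $L_i/2\ge\bar\ell$. By minimality of $L_i$, the first part fails at $L_i/2$. Thus

$$\psi_i\le2\psi(L_i/2)<4\psi_{i-1}\le4\psi(\ell).\qquad■$$

**Lemma 26** *If all segments satisfy $i(\ell_j)\le n$, the regret of $A_n$ is at most $480\sum_j\psi(\ell_j)+48\psi_n$.*

**Proof.** Call $i_j=i(\ell_j)$ the level of segment $j$, and put $h_i=\#\{j:i_j\ge i\}$. A dyadic block of length $L_i$ is *active* if it meets a segment of level at most $i$. Let $\mathcal Z_i$ be the set of sample dates in such blocks, with $\mathcal Z_{-1}=\emptyset$. These sets increase with $i$, and $\mathcal Z_n$ is the whole sample.

Consider the sequence of inputs that follows $A_{i-1}$ on $\mathcal Z_{i-1}$ and the given experts elsewhere. Dates outside $\mathcal Z_{i-1}$ belong to segments of level at least $i$. Within each such segment they form an interval, because only its first and last blocks of length $L_{i-1}$ can be active. Hence this sequence has at most $2h_i$ shifts.

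The segments of level at most $i$ form at most $h_i+1$ runs of consecutive dates. So the number of active blocks of length $L_i$ is at most $2(h_i+1)+\sum_{j:i_j\le i}\ell_j/L_i$.

By Lemma 20 with $2v$ in place of $v$, a block with $k$ shifts costs at most $12(k+1)\psi_i$. The regret of $A_i$ on $\mathcal Z_i$ therefore exceeds that of $A_{i-1}$ on $\mathcal Z_{i-1}$ by at most

$$12\psi_i\Big(4h_i+2+\sum_{j:i_j\le i}\ell_j/L_i\Big).$$

Sum over $i\le n$, using the two geometric progressions in (6). The total is at most

$$12\sum_j\big(8\psi_{i_j}+2\psi_{i_j}\ell_j/L_{i_j}\big)+48\psi_n.$$

Lemma 25 completes the proof. ■

**Proof of Theorem 12.** Let $n^*=i(T)$, and cut the segments at the ends of the epochs. The length of a piece is at most its last date, so pieces in epoch $n$ have level at most $n$. Lemma 26 thus applies in each epoch.

The end of epoch $n<n^*$ creates at most one additional piece, of length less than $L_{n+1}$. These pieces add at most $2\psi_{n^*}$ to the sum of the values of $\psi$. The regret is therefore at most

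$$480\Big(\sum_j\psi(\ell_j)+2\psi_{n^*}\Big)+96\psi_{n^*}.$$

By Lemma 25 and (9), $\psi_{n^*}\le4\psi(T)\le8\sum_j\psi(\ell_j)$. ■

### A.5 Lemma 14

**Proof of Lemma 14.** Let $P$ have mean $\mu$. For any decision $\theta$,

$$\mathcal R(\mu,x)-\mathcal R(\theta,x)=\{\omega(\theta)-\omega(\mu)\}(x-\mu)-\mathcal R(\theta,\mu). \tag{10}$$

Write $\Delta=|\omega(\theta)-\omega(\mu)|$. Hoeffding (1963) gives $\ln\mathbb E_P\exp\{a(x-\mu)\}\le a^2/2$. By (8), Jensen's inequality and compactness, a defect at rate $\eta$ is

$$\sup_{\theta,\mu}\{\eta\Delta^2/2-\mathcal R(\theta,\mu)\}.$$

Take $\eta=h/(4\omega(h))$. If $\Delta\le4\omega(h)$, the expression in braces is at most $2h\omega(h)$.

Otherwise, since $\Delta\le2\omega(1)$, there is $h'\in(h,1)$ with $\Delta=4\omega(h')$. Oddness and concavity give $|\omega(y)-\omega(\mu)|\le2\omega(h')=\Delta/2$ whenever $|y-\mu|\le h'$. Hence $|\theta-\mu|>h'$, and

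$$\mathcal R(\theta,\mu)=\int_\theta^\mu\{\omega(y)-\omega(\theta)\}\,dy\ge h'\Delta/2\ge\eta\Delta^2/2.$$

The last step uses $\omega(h')/h'\le\omega(h)/h$. This proves the first claim.

If $\ell\ge\ln n$, Example 3 gives the guarantee $6\ell h\omega(h)$. If $\ell<\ln n$, use $0\le\mathcal R\le4\omega(1)$.

For the lower bound, let the outcomes be independent fair signs, so that the decision $0$ minimises expected loss. Over $m$ dates, use the two forecasts $\pm h_0$ with $h_0=m^{-1/2}$. Concavity gives $\mathcal R(\pm h_0,0)\le h_0\omega(h_0)/2$. Hölder's inequality with the second and fourth moments gives $\mathbb E|\sum_{t\le m}x_t|\ge(m/3)^{1/2}$. By (10), the expected regret is at least

$$(3^{-1/2}-\tfrac12)\,m^{1/2}\omega(h_0)\ge mh_0\omega(h_0)/13.$$

Use $k=\min\{\lfloor\log_2n\rfloor,\ell\}$ such blocks, with $m=\lfloor\ell/k\rfloor$ and one expert for each of the $2^k$ sign patterns. Then $km\ge\ell/2$ and $h_0\ge h/\sqrt2$, so $h_0\omega(h_0)\ge h\omega(h)/2$. Hence $V_n(\ell)\ge\ell h\omega(h)/52$. ■
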